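# Large Margin Hierarchical Classification: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Wang, Shen and Pan (2011) is an exponential bound on the regret of a large margin hierarchical classifier under a bracketing entropy condition. The argument to which it refers combines a doubly indexed partition of the candidate class with an empirical process inequality proved by adaptive truncation. This paper gives a short proof that quotes no empirical process or concentration result. Only downward deviations of the empirical loss matter, and a chain of increasing lower brackets has nonnegative links, whose downward deviations are sub-Gaussian. Adaptive truncation is therefore unnecessary. One partition index also suffices, and the resulting bound is slightly stronger. Finally, three examples show that the corrections we make to the printed statement cannot be omitted.

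**Keywords:** bracketing entropy, chaining, generalization error, margins, one-sided inequalities

## 1. Introduction

When class labels form a tree, as gene function categories do, a classifier needs to compare only sibling classes. Wang et al. (2011) built a margin on this observation. Their main result, Theorem 2, converts the bracketing entropy of the resulting loss class into an exponential bound on the regret. For its proof they refer to Shen and Wang (2007).

Three routes to such a bound are available in the literature. The first is that of Shen and Wang (2007), who partition the candidate class by excess risk and again by penalty, and apply Theorem 3 of Shen and Wong (1994) to each piece. The second combines the concentration inequality of Talagrand (1996) with a bracketing bound for an expected supremum, such as those of Pollard (2002) and Massart (2007, Theorem 6.8). The third uses the deviation inequality of van de Geer and Lederer (2013), who streamline chaining by means of trees and a Bernstein-Orlicz norm. All three rest on the adaptive truncation of Bass (1985) and Ossiander (1987). A bracket that is narrow in $L_2$ may be wide at some points, which makes the range term of Bernstein's inequality too large at fine scales. The chain is therefore stopped at a level depending on the sample point, and the resulting remainders are estimated separately.

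This article removes that step. We approximate each loss from below by an increasing sequence, so that every link after the first is nonnegative. The lower tail of a nonnegative sum has no range term (Maurer, 2003), and the lower tail is the only one that can mislead a minimizer. Ordinary chaining then completes the argument.

The closest earlier proof is in van de Geer and Lederer (2013, Section 6). They form the same running maxima of lower brackets and sum the entropies in the same way, but they truncate the links. Slicing a class by risk plus penalty is also a known device; see Steinwart and Christmann (2008, Chapter 7). Our contribution is to use the sign of the links in place of truncation, which we have not seen done elsewhere.

Section 2 fixes notation, and Section 3 states the two lemmas. Section 4 gives the theorem and compares it with the printed statement. Section 5 contains a discussion. The assumptions are in Appendix A and the proofs are in Appendix B.

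## 2. Hierarchical Margin Classification

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$, where the label $Y$ is one of the $K$ non-root nodes of a tree. A vector $f=(f_1,\dots,f_K)$ classifies an input by descending from the root, always moving to the child $j$ with the largest $f_j$. Its margin is
$$u_{min}(f(X),Y)=\min\{f_t(X)-f_j(X):\ t\in anc(Y)\cup\{Y\},\ j\in sib(t)\},$$
where $anc$ and $sib$ denote ancestors and siblings. For a large margin loss $v\ge0$, put $V(f,Z)=v(u_{min}(f(X),Y))$. The estimate $\hat f$ minimizes
$$n^{-1}\sum_{i=1}^nV(f,Z_i)+\lambda J(f),\qquad J(f)=\tfrac12\sum_{j=1}^K\|f_j\|_{\mathcal K}^2, \tag{1}$$
over a class $\mathcal F$. Here $\lambda>0$ and $\|\cdot\|_{\mathcal K}$ is a linear or kernel norm. The class incorporates any sum-to-zero constraints and may depend on $n$.

Let $\bar f$ be the Bayes decision function. The regret $e(f,\bar f)\in[0,1]$ is the misclassification probability of $f$ minus that of $\bar f$. With $V^T=\min(V,T)$ for a fixed constant $T$, define
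$$e_V(f,f')=E\big(V(f,Z)-V(f',Z)\big),\qquad e_{V^T}(f,f')=E\big(V^T(f,Z)-V(f',Z)\big).$$
As in Wang et al. (2011), $f^*\in\mathcal F$ is an approximation to $\bar f$ with $e_V(f^*,\bar f)\ge0$, and $J_0=\max(J(f^*),1)$.

For a function $g$ of $Z$, write
$$Pg=Eg(Z),\qquad P_ng=n^{-1}\sum_{i=1}^n g(Z_i),\qquad \nu g=Pg-P_ng,\qquad \|g\|_2=(Pg^2)^{1/2}.$$
A $u$-bracket is a set $\{g:g^L\le g\le g^U\}$ with $\|g^U-g^L\|_2\le u$. The entropy $H_B(u,\mathcal G)$ is the logarithm of the least number of $u$-brackets covering $\mathcal G$. Probabilities are outer probabilities where necessary.

## 3. Proposed Method

### 3.1 Lower Tails

The only probabilistic estimate needed is a familiar one-sided form of Bernstein's inequality. We include its proof.

**Lemma 1** *Let $h\ge-b$ and $\|h\|_2\le\sigma$, where $b\ge0$ and $\sigma>0$. For every $w>0$,*
$$P(\nu h>2\sigma w+bw^2)\le \exp(-nw^2).$$

No upper bound on $h$ is involved. For $h\ge0$ the term $bw^2$ disappears, and the lemma is Maurer's (2003) inequality up to a constant.

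### 3.2 Chaining from Below

Applying Lemma 1 along an increasing chain gives a uniform bound.

**Lemma 2** *Suppose that $g\ge-T$ and $\|g\|_2\le\sigma$ for all $g\in\mathcal G$. For $0<2a\le\sigma$ and $t>0$, let*
$$W=n^{-1/2}\Big(\sigma t^{1/2}+\int_a^\sigma H_B^{1/2}(u,\mathcal G)\,du\Big).$$
*Then, outside an event of probability at most $1/(e^t-1)$,*
$$\sup_{g\in\mathcal G}\nu g\le 4a+16W+4TW^2/\sigma^2 .$$

The constant $T$ enters only through the first link of the chain.

## 4. Statistical Learning Theory

### 4.1 Theory

Let $\alpha,\beta,c_1$ and $\varepsilon_n$ be as in Appendix A, and put
$$\gamma=\min(\beta,1),\qquad \delta_n^2=\min\big(\varepsilon_n^2+2e_V(f^*,\bar f),1\big).$$

**Theorem 1** *Suppose that Assumptions A–C hold and $\lambda^{-1}\ge2\delta_n^{-2}J_0$. There is a constant $c_6>0$, depending only on the constants in the assumptions, such that for $\alpha<\infty$ and all $x\ge1$,*
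$$P\big(e(\hat f,\bar f)\ge c_1(x\delta_n^2)^{\alpha}\big)\le3\exp\big(-c_6\,n\,(x\delta_n^2)^{2-\gamma}\big). \tag{2}$$
*For $\alpha=\infty$, the conclusion is $P(e(\hat f,\bar f)>0)\le3\exp(-c_6n)$.*

**Corollary 1** *If, in addition, $\alpha<\infty$ and $n(\lambda J_0)^{2-\gamma}$ is bounded away from zero, then $Ee(\hat f,\bar f)=O(\delta_n^{2\alpha})$ and $e(\hat f,\bar f)=O_p(\delta_n^{2\alpha})$.*

The inequality printed in Theorem 2 of Wang et al. (2011) is
$$P\big(e(\hat f,\bar f)\ge c_1x\delta_n^{2\alpha}\big)\le3.5\exp\big(-c_6x^{2-\gamma}n(\lambda J_0)^{2-\gamma}\big),\qquad x\ge1. \tag{3}$$
For $\alpha\le1$, (2) implies (3), because $x^\alpha\le x$ and $\lambda J_0\le\delta_n^2$. It also has a smaller leading factor, and its exponent does not deteriorate as $\lambda$ decreases.

Taken literally, with $c_6$ independent of $n$, the printed theorem is false in three respects. Theorem 1 corrects them as follows.

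1. If $\alpha>1$, the factor $x$ on the left of (3) becomes $x^\alpha$.
2. The unspecified constants $c_3$ and $c_5$ in Assumption C must be small enough. Appendix A gives explicit values.
3. If $\beta>1$, the exponent $\gamma$ is used in Assumption C, as it already is in (3).

The first and third points change nothing when $\alpha,\beta\le1$, which covers every application in Wang et al. (2011). The second is implicit in any appeal to the inequality of Shen and Wong (1994).

### 4.2 Theoretical Examples

The examples below justify the three corrections. They play no part in the proof.

Take a tree with two leaves, labeled $\pm1$. Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with $P(Y=1)=3/4$. Use $v(u)=(1-2u)_+$ and identify $f=(\varphi,-\varphi)/4$ with $\varphi$, so that $V(f,Z)=(1-Y\varphi(X))_+$. Let $f^*$ be $\varphi\equiv1$, which has the same loss as $\bar f=(3/4,1/4)$.

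Each class below is a finite set of step functions, and we scale the kernel so that $J\le1$ on it. Take $T=3$, $\varepsilon_0=1$ and $\lambda=\varepsilon_n^2/2$. Then $J_0=1$, and $\delta_n=\varepsilon_n$ once $\varepsilon_n\le1$. Write $g=V(f,\cdot)-V(f^*,\cdot)$.

**Example 1.** Let $\mathcal F$ consist of the constants $\varphi=\pm1$. For $\varphi=-1$ we have $g=2Y$, $Pg=1$ and regret $1/2$. So Assumption A holds with $c_1=1/2$ and any $\alpha>1$, and Assumption B holds with $\beta=1$ and $c_2=3$. Since $H_B\le\log2$, Assumption C holds with $\varepsilon_n^2=\kappa/n$ for a constant $\kappa$ and all large $n$.

Take $x=\delta_n^{-2\alpha}$. The left side of (3) is at least $4^{-n}$, the probability that all labels are $-1$. The right side is $3.5\exp(-c_6\kappa^{1-\alpha}n^\alpha/2)$, which is eventually smaller.

For the other two examples, divide $[0,1]$ into $N\ge n$ equal cells, and fix $m\le n/20$ and $\eta\in[0,1]$. Let $\mathcal F$ consist of $f^*$ and all functions equal to $-1$ on exactly $m$ cells and to $1+\eta$ elsewhere. With $p=m/N$, every $f\ne f^*$ satisfies
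$$e(f,\bar f)=p/2,\qquad Pg\ge\max(p,\eta/4),\qquad Pg^2\le4p+\eta^2.$$
Thus Assumption A holds with $c_1=\alpha=1$.

Count the cells that contain exactly one observation, labeled $-1$. This count has mean at least $n/(4e)$. Its variance is $O(n)$ by the Efron-Stein inequality, since one observation changes it by at most two. So it exceeds $m$ with probability tending to one, and then some $f$ has $P_ng\le\eta-2m/n$. Consequently,
$$\eta-2m/n<-\lambda\quad\text{implies}\quad P\big(e(\hat f,\bar f)=p/2\big)\to1. \tag{4}$$

**Example 2.** Take $N=n=20m$, $\eta=0$ and $\varepsilon_n^2=1/100$. Assumption B holds with $\beta=1$ and $c_2=4$. Since $H_B\le n$, the entropy inequality (5) holds if either $c_3$ or $c_5$ is allowed to equal $10c_4^{1/2}$. By (4), the regret is $1/40>\delta_n^2$ with probability tending to one. At $x=1$, the right side of (3) tends to zero.

**Example 3.** For integers $k\to\infty$, take $n=k^4$, $N=k^5$, $m=k^3$, $\eta=1/k$ and $\varepsilon_n^2=k^{-3}$. Then $Pg^2\le5\eta^2\le80(Pg)^2$, so Assumption B holds with $\beta=2$. Also $H_B=O(k^3\log k)=o(n)$. Hence (5), with $\beta$ in place of $\gamma$, eventually holds for any positive $c_3,c_4,c_5$. By (4), the regret is $k^{-2}/2>\delta_n^2$ with probability tending to one. At $x=1$, the right side of (3) is $3.5\exp(-c_6k/2)\to0$.

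## 5. Discussion

The proof uses the inequality $e^y\le1+y+y^2$ for $y\le1$, Markov's inequality and union bounds. Compared with the routes in Section 1, it has no scale-dependent truncation levels, no stopping rule, no remainder terms from stopping, and no separate concentration theorem. The fixed level $T$ remains only because it appears in the assumptions.

The tree affects the argument only through the assumptions, so the same proof covers flat multiclass margin classifiers. Lemma 2 may be useful elsewhere. Applied to $\mathcal G$ and $-\mathcal G$, it gives a two-sided bracketing inequality for uniformly bounded classes, again without adaptive truncation.

## Appendix A.

The assumptions are those of Wang et al. (2011), with Assumption C corrected as in Section 4.1. All constants are independent of $n$.

We make two conventions explicit. The truncation constant satisfies $T\ge V(f^*,Z)$ almost surely. "Small $\varepsilon$" means $0<\varepsilon\le\varepsilon_0$, for a constant $\varepsilon_0$ with $\delta_n^2\le\varepsilon_0\le1$. Both are contained in the formulation of Shen and Wang (2007), where one can take $\varepsilon_0=1$.

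**Assumption A:** For some $0<\alpha\le\infty$ and $c_1>0$, all small $\varepsilon$ and all $f\in\mathcal F$,
$$e_{V^T}(f,f^*)\le\varepsilon\quad\text{implies}\quad e(f,\bar f)\le c_1\varepsilon^\alpha.$$

**Assumption B:** For some $\beta\ge0$ and $c_2>0$, all small $\varepsilon$ and all $f\in\mathcal F$,
$$e_{V^T}(f,\bar f)\le\varepsilon\quad\text{implies}\quad Var\big(V^T(f,Z)-V(\bar f,Z)\big)\le c_2\varepsilon^\beta.$$

Put $g_f=V^T(f,\cdot)-V(f^*,\cdot)$ and $\mathcal F^V(s)=\{g_f:f\in\mathcal F,\ J(f)\le J_0s\}$.

**Assumption C:** For some $\varepsilon_n>0$ and all $s\ge2$, with $L=\min(\varepsilon_n^2+\lambda J_0(s/2-1),1)$,
$$\int_{c_3L}^{c_4^{1/2}L^{\gamma/2}}H_B^{1/2}(u,\mathcal F^V(s))\,du\le c_5n^{1/2}L. \tag{5}$$
Here $c_4>0$ is arbitrary, $0<c_3\le\min(2^{-6},c_4^{1/2}/2)$ and $0<c_5\le2^{-9}c_4^{1/2}/D$, where
$$D=\max\big\{c_4^{1/2},\ 2+2(3c_2)^{1/2},\ T(3/\varepsilon_0)^{1/2}\big\}.$$
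Note that $D^2\ge T$.

## Appendix B.

**Proof of Lemma 1:** Let $\theta=1/(b+\sigma/w)$. Then $-\theta h\le1$, so
$$Pe^{-\theta h}\le1-\theta Ph+\theta^2\sigma^2\le\exp(-\theta Ph+\theta^2\sigma^2).$$
By independence, $E\exp(n\theta\,\nu h)\le\exp(n\theta^2\sigma^2)$. Markov's inequality gives $P(\nu h>\theta\sigma^2+w^2/\theta)\le \exp(-nw^2)$. Finally, $\theta\sigma^2\le\sigma w$ and $w^2/\theta=\sigma w+bw^2$. ∎

**Proof of Lemma 2:** We may assume $W<\infty$. Let $u_j=2^{-j}\sigma$, and choose $m\ge0$ with $2a\le u_m<4a$. For $0\le j\le m$, put
$$H_j=H_B(u_j,\mathcal G),\qquad y_j=\big((H_j+t)/n\big)^{1/2},\qquad w_j=y_0+\dots+y_j.$$
Since $H_B(u,\mathcal G)\ge H_j$ on $[u_j/2,u_j]$, we have $\sum_{j=0}^m u_jy_j\le2W$. Using $\sum_{j\ge i}u_j\le 2u_i$, we obtain
$$\sum_{j=0}^mu_jw_j\le4W,\qquad w_0\le2W/\sigma. \tag{6}$$

For each $j$, fix a minimal cover of $\mathcal G$ by $u_j$-brackets. Given $g\in\mathcal G$, choose from the $j$th cover a bracket containing $g$, with lower end $g_j^L$. Define
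$$l_j=\max(-T,g_0^L,\dots,g_j^L),\qquad h_0=l_0,\qquad h_j=l_j-l_{j-1}\quad(j\ge1).$$
Then $l_j\le g$ and $\|g-l_j\|_2\le u_j$. Moreover,
$$h_0\ge-T,\qquad 0\le h_j\le g-l_{j-1}\quad(j\ge1).$$
It follows that $\|h_j\|_2\le2u_j$ for all $j$, where the case $j=0$ uses $\|g\|_2\le u_0$.

As $g$ varies, $h_j$ ranges over at most $\exp(H_0+\dots+H_j)$ functions, while $nw_j^2\ge H_0+\dots+H_j+(j+1)t$. Apply Lemma 1 to each of these functions with $w=w_j$, taking $b=T$ for $j=0$ and $b=0$ for $j\ge1$. The total failure probability is at most $\sum_{j\ge0}e^{-(j+1)t}=1/(e^t-1)$. When no failure occurs, $P_n(g-l_m)\ge0$ gives, for every $g$,
$$\nu g\le P(g-l_m)+\sum_{j=0}^m\nu h_j\le u_m+4\sum_{j=0}^mu_jw_j+Tw_0^2.$$
Now use $u_m<4a$ and (6). ∎

**Proof of Theorem 1:** After discarding one null set, $|g_f|\le T$ for all $f$. Let $Q(f)=Pg_f+\lambda J(f)$. Comparing $\hat f$ with $f^*$ in (1) and using $V^T\le V$ gives $P_ng_{\hat f}+\lambda J(\hat f)\le\lambda J_0\le\delta_n^2/2$. That is,
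$$\nu g_{\hat f}\ge Q(\hat f)-\delta_n^2/2. \tag{7}$$

*Step 1: One slice.* For $\rho\ge\delta_n^2$, let $\mathcal G_\rho=\{g_f:f\in\mathcal F,\ Pg_f\ge0,\ Q(f)\le2\rho\}$. We claim that
$$P\Big(\sup_{g\in\mathcal G_\rho}\nu g\ge\rho/2\Big)\le\frac1{\exp(cn\rho^{2-\gamma})-1},\qquad c=\big(2^8D(1+4T)\big)^{-2}. \tag{8}$$
Since $\nu g\le2T$, we may assume $\rho\le4T$. Take $s=2+2\rho/(\lambda J_0)$. Then $\mathcal G_\rho\subset\mathcal F^V(s)$ and $L=\min(\varepsilon_n^2+\rho,1)$. Because $\min(\varepsilon_n^2,1)\le\delta_n^2\le\rho$,
$$\rho/(1+4T)\le\min(\rho,1)\le L\le2\rho. \tag{9}$$

We first check that $\|g_f\|_2\le\sigma:=DL^{\gamma/2}$ on $\mathcal G_\rho$. If $3\rho>\varepsilon_0$, then $L\ge\varepsilon_0/3$, so $\sigma\ge T$. Otherwise $\delta_n^2\le\rho<1$, so $e_V(f^*,\bar f)\le\rho/2$. Assumption B then applies to both $f$ and $f^*$ with $\varepsilon=3\rho$, and
$$\|g_f\|_2\le Pg_f+Var(g_f)^{1/2}\le2\rho+2\big(c_2(3\rho)^\beta\big)^{1/2}\le D\rho^{\gamma/2}\le\sigma.$$

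Next, let $a=c_3L$ and $b=c_4^{1/2}L^{\gamma/2}$, so that $2a\le b\le\sigma$. The average of a nonincreasing function over $[a,\sigma]$ is at most its average over $[a,b]$. Hence (5) gives
$$\int_a^\sigma H_B^{1/2}(u,\mathcal G_\rho)\,du\le\frac{2\sigma}{b}\,c_5n^{1/2}L\le2^{-8}n^{1/2}L.$$
Apply Lemma 2 with $t=2^{-16}nL^2/\sigma^2$. Then $W\le2^{-7}L$. Since $\sigma^2\ge TL$,
$$4a+16W+4TW^2/\sigma^2\le(2^{-4}+2^{-3}+2^{-12})L<L/4\le\rho/2.$$
By (9), $t\ge cn\rho^{2-\gamma}$. This proves (8).

*Step 2: Summation.* Let $r\ge\delta_n^2$ and $\tau=cnr^{2-\gamma}$. If $Pg_{\hat f}\ge r$, then $\rho\le Q(\hat f)<2\rho$ for some $\rho=2^ir$ with $i\ge0$. For this $\rho$ we have $g_{\hat f}\in\mathcal G_\rho$, and $\nu g_{\hat f}\ge\rho/2$ by (7). By (8), the probability $\pi$ that $Pg_{\hat f}\ge r$ therefore satisfies
$$\pi\le\sum_{i\ge0}\frac1{\exp(2^i\tau)-1}\le\sum_{i\ge0}\frac{2^{-i}}{e^\tau-1}=\frac2{e^\tau-1}.$$
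Thus $\pi e^\tau\le2+\pi\le3$, which says that
$$P\big(e_{V^T}(\hat f,f^*)\ge r\big)\le3\exp(-cnr^{2-\gamma}),\qquad r\ge\delta_n^2. \tag{10}$$

*Step 3: Conversion to regret.* Let $\alpha<\infty$ and $r=\min(x\delta_n^2,\varepsilon_0)\ge\delta_n^2$. By Assumption A, $e_{V^T}(\hat f,f^*)<r$ implies $e(\hat f,\bar f)<c_1(x\delta_n^2)^\alpha$. The regret is at most one, so we may assume $x\delta_n^2\le c_1^{-1/\alpha}$. Then $r\ge\min(1,\varepsilon_0c_1^{1/\alpha})\,x\delta_n^2$, and (10) gives (2) with $c_6=c\min(1,\varepsilon_0c_1^{1/\alpha})^2$.

For $\alpha=\infty$, Assumption A gives zero regret whenever $e_{V^T}(\hat f,f^*)<\varepsilon_0$. Take $r=\varepsilon_0$ in (10) and $c_6=c\varepsilon_0^2$. ∎

**Proof of Corollary 1:** The right side of (2) is at most $3e^{-\kappa x}$ for some $\kappa>0$ independent of $n$. Integrating the tail gives
$$Ee(\hat f,\bar f)\le c_1\delta_n^{2\alpha}\Big(1+3\int_1^\infty\alpha x^{\alpha-1}e^{-\kappa x}\,dx\Big).$$
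Markov's inequality gives the bound in probability. ∎

## References

R. F. Bass. Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete*, 70:591–608, 1985.

P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, 2007.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Article 15, 2003.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15:897–919, 1987.

D. Pollard. Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:1039–1052, 2002.

X. Shen and L. Wang. Generalization error for multi-class margin classification. *Electronic J. Statist.*, 1:307–330, 2007.

X. Shen and W. H. Wong. Convergence rate of sieve estimates. *Ann. Statist.*, 22:580–615, 1994.

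I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 126:505–563, 1996.

S. van de Geer and J. Lederer. The Bernstein-Orlicz norm and deviation inequalities. *Probab. Theory Related Fields*, 157:225–250, 2013. arXiv:1111.2450.

H. Wang, X. Shen, and W. Pan. Large margin hierarchical classification with mutually exclusive class membership. *J. Mach. Learn. Res.*, 12, 2011.
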